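\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem*{cited}{Fefferman's theorems}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Curvature-Limited Regression through Fixed Waypoints:\\ Pointwise Optimality and the Critical Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A route alignment must pass through its fixed waypoints and respect a curvature limit, and it should be as accurate at each location as the survey allows. This paper asks whether one fitted function can do all three. We allow any fixed design in $\R^d$ that determines polynomials of degree below $k$, where $k\ge2$. The errors are independent Gaussian with known variances, the waypoints are noise-free observations, and the $k$th derivatives of the regression function have a known bound $L$. The case $k=2$ is a curvature limit. A fit has margin $\kappa$ if it always interpolates the waypoints and its $k$th derivatives never exceed $\kappa L$. For routes ($d=1$) we give a data sharpening procedure with margin $1+\varepsilon$, for any $0<\varepsilon\le1$. At every point, and for every derivative of order below $k$, its mean squared error is at most $C\log(e/\varepsilon)$ times the pointwise minimax risk of unrestricted estimators. In every dimension, a margin depending only on $d$ and $k$ gives the same guarantee with a constant factor. For surfaces a small margin is not enough: when $k=2$ and $d\ge2$, every margin below $3-2/d$ costs a factor of exact order $\log n$ on the worst design with $n$ points. The constants do not depend on the number or positions of the observations and waypoints.
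\end{abstract}

\section*{Introduction}

Road and railway alignments are subject to two kinds of hard requirement. The route has to visit prescribed locations, called fixed waypoints, and it may not bend more sharply than a design standard allows. A curve that violates either requirement cannot be built, however small its average error. Accuracy, on the other hand, is a local matter. Survey points are dense in some stretches and sparse in others, and a poorly surveyed stretch should not spoil the fit elsewhere.

Du et al.\ (2026) cast the waypoint problem as nonparametric regression with some observations free of noise. They increase the kernel weights of the waypoints and reduce bias by iterated data sharpening (Choi et al.\ 2000; Chen et al.\ 2025). They judge a fit by its estimation error, its waypoint error and its roughness, and in their experiments a gain in one criterion is usually paid for in another. This raises the question of whether the conflict belongs to the method or to the problem.

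Earlier work treats the criteria separately. Reweighted kernel estimators (Hall and Huang 2001) and constrained splines (Kano et al.\ 2011) enforce restrictions on the fitted curve. For integrated squared error, convex restrictions that hold for the true curve cost nothing, because projection onto them reduces the loss. Projection can move error from one place to another, however, so this argument says nothing about a given location. The best accuracy at a given location is known up to a constant for every design (Ibragimov and Khasminskii 1984; Donoho 1994). It is attained by a separate linear rule at each point, and that theory gives no bound on the curvature of the resulting function. Fitting a smooth function under simultaneous tests on the residuals (Nemirovskii 1985; Davies and Kovac 2001) does control smoothness, but the bounds carry a factor $\log n$.

The closest result known to us is that of Schmidt-Hieber and Zamolodtchikov (2024). They prove that least squares over Lipschitz functions on an interval attains the optimal local rate in a weighted uniform norm. They assume a locally doubling random design and a true Lipschitz constant at most $1-\delta$ times the imposed one. Their rate contains $\log n$, as it must for that norm, and their constant grows like a power of $1/\delta$. Two recent preprints study uniform rates for least squares (arXiv:2612.09358) and globally rate-optimal fits with the exact Lipschitz constant (arXiv:2612.35456).

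Two questions remain. First, can a fit that \emph{always} meets the waypoints and a curvature limit be minimax up to a constant at every point, with no logarithmic loss and no regularity of the design? Second, how far above the bound on the true curvature must the imposed limit be set? We answer the first question affirmatively, in every dimension and for a limit on the derivatives of any order $k\ge2$. The answer to the second depends on the dimension. For a route, any ratio above one suffices. For a surface with a curvature limit, every ratio below $3-2/d$ forces a logarithmic loss on some designs.

The proofs borrow several ideas. Slowly varying partitions of unity were used for nearly norm-preserving extension by Fefferman (2010). The comparison of estimates across levels is due to Lepski (1990), and was applied across confidence levels by Devroye et al.\ (2016). In higher dimensions we use two extension theorems of Fefferman (2005, 2009). We also use the observation, central to Carruth et al.\ (2020), that a convex set of Taylor polynomials changes shape at only boundedly many scales. These extension theorems tolerate bounded errors. The difficulty here is that Gaussian errors are large at a few unknown places, and a hard constraint can transmit their effect to other places.

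The Modelling section defines feasible fits and the price of feasibility. The next section gives the sharpening procedure for routes. The Finite-Sample Properties section states the three theorems and works out an evenly spaced survey. A conclusion and a discussion follow, and the proofs are in the Appendix.

\section*{Modelling}

Fix integers $d\ge1$ and $k\ge2$. For a function $f$ on $\R^d$ whose derivatives of order $k-1$ are Lipschitz, put
\[
\|f\|=\operatorname*{ess\,sup}_{x}\ \max_{|v|=1}|\partial_v^kf(x)|.
\]
For $k=2$ this is the Lipschitz constant of the gradient, and it bounds the curvature of the graph. Let $\cP$ be the polynomials of degree below $k$, and let $J_xf\in\cP$ be the Taylor polynomial of $f$ at $x$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $k$ and may change from line to line.

\subsection*{Estimation with Fixed Waypoints}

We observe
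\begin{equation}\label{model}
Y_i=m(X_i)+\sigma_i\xi_i,\qquad i=1,\dots,n,\qquad \|m\|\le L,
\end{equation}
where the $\xi_i$ are independent standard normal variables. The waypoints are the observations with $\sigma_i=0$. The design $E=\{X_1,\dots,X_n\}$ is fixed, and no nonzero member of $\cP$ vanishes on it. For a multi-index $\alpha$ with $|\alpha|<k$, the pointwise minimax risk is
\[
R_\alpha(x)=\inf_T\sup_{\|m\|\le L}\E\{T-\partial^\alpha m(x)\}^2 .
\]
The estimator $T$ may be tailored to $x$ and $\alpha$. It uses all observations, including the waypoints, and obeys no constraint.

\subsection*{The Price of Feasibility}

Let $\cK$ be the set of functions with $\|f\|\le L$ that pass through the waypoints. For $\kappa\ge1$, an estimator $\hat m$ is \emph{feasible with margin $\kappa$} if, for every response vector with $\cK\ne\emptyset$,
\[
\hat m(X_i)=Y_i\ \text{ at every waypoint},\qquad \|\hat m\|\le\kappa L.
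\]
The \emph{price} of margin $\kappa$ is the infimum of the numbers $\Pi$ for which some such estimator satisfies
\begin{equation}\label{price}
\sup_{\|m\|\le L}\E\{\partial^\alpha\hat m(x)-\partial^\alpha m(x)\}^2\le\Pi\,R_\alpha(x)
\qquad\text{for all }x\in\R^d,\ |\alpha|<k.
\end{equation}
Let $\Pi_n(\kappa)$ be the supremum of the price over all designs and variances with at most $n$ observations. The \emph{critical margin} is
\[
\kappa^*(d,k)=\inf\Big\{\kappa\ge1:\ \sup_n\Pi_n(\kappa)<\infty\Big\}.
\]
Rescaling the responses shows that these quantities do not depend on $L$. We take $L=1$ in all constructions and proofs.

\subsection*{Perturbations That the Data Cannot Detect}

Write $|f|_*^2=\sum_{i:\sigma_i>0}f(X_i)^2/\sigma_i^2$. For $t\ge1$, define
\[
\cN_t=\{f:\ \|f\|\le1,\ |f|_*\le t,\ f=0\text{ at the waypoints}\},
\qquad S_t(x)=\{J_xf:f\in\cN_t\}.
\]
The set $S_t(x)$ describes the uncertainty about $J_xm$ at $t$ standard errors. It is convex and symmetric. It is bounded by the condition on $E$, and closed by the Arzel\`a--Ascoli theorem. For $s\ge t$ we have $S_t(x)\subset S_s(x)\subset(s/t)S_t(x)$.

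If $f\in\cN_1$, every test between $f$ and $-f$ errs with probability at least $\Phi(-1)>1/7$ under one of them. Hence $R_\alpha(x)\ge\{\partial^\alpha f(x)\}^2/7$. For a random $Z\ge0$ it follows that
\begin{equation}\label{reduce}
J_x(\hat m-m)\in Z\,S_1(x)
\quad\Longrightarrow\quad
\E\{\partial^\alpha\hat m(x)-\partial^\alpha m(x)\}^2\le7\,\E Z^2\,R_\alpha(x).
\end{equation}

\section*{Data Sharpening under a Curvature Limit}

\subsection*{Motivation: refining a fit that is already feasible}

Let $d=1$. A naive strategy selects a member of $\cK$ that passes residual tests everywhere at once. The thresholds must then allow for the largest noise on the whole route, which is the source of the factor $\log n$.

We start instead from a feasible fit and halve the threshold repeatedly. Each round proposes a local correction in each of a family of windows. A correction is rejected if it is implausibly large, and the accepted ones are blended in slowly. As in iterated data sharpening, each round restores detail that the previous fit missed. Here the corrections are added to the fitted curve and vanish at the waypoints.

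\subsection*{Update rule}

For a threshold $t\ge1$, define the local bandwidth
\[
\rho_t(x)=\max_{0\le j<k}\ \max_{f\in\cN_t}\big\{(k-j)!\,|f^{(j)}(x)|\big\}^{1/(k-j)}.
\]
It depends on the design and the variances but not on the responses. Put $c_0=2^{-k}/k!$. The Appendix constructs a smooth increasing bijection $u=u_t$ of $\R$ with
\begin{equation}\label{coord}
u'\ge\frac{2}{c_0\rho_t},\qquad |u^{(i)}|\le C\rho_t^{-i}\quad(1\le i\le k).
\end{equation}
The \emph{cells} are the intervals $I_l=\{l\le u<l+1\}$, $l\in\mathbb Z$. Index vectors by the noisy observations in $I_l$. Let $T_l(f)$ be the length of the orthogonal projection of $(\{Y_i-f(X_i)\}/\sigma_i)_i$ onto the space $\{(P(X_i)/\sigma_i)_i:P\in\cP\}$. If the cell has no noisy observation, put $T_l=0$.

Fix a smooth $\vartheta\ge0$, supported in $[-1,1]$, whose integer translates sum to one. For $M\ge1$ and $a\in\mathbb Z$, define a window and its weight by
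\[
W_a=\{|u-aM|\le M\},\qquad \chi_a=\vartheta(u/M-a).
\]
A \emph{local fit} for $W_a$ is a function $G_a\in\cK$ such that
\begin{equation}\label{test}
T_l(G_a)\le t\,\{1+(|l-aM|-M)_+\}\qquad\text{for all }l.
\end{equation}
Given a current fit $F$, choose one local fit for each window that has one. Such a window is \emph{accepted} if
\begin{equation}\label{accept}
J_y(G_a-F)\in A\,S_t(y)\qquad\text{for all }y\in W_a .
\end{equation}
The sharpened fit is
\begin{equation}\label{update}
F+\sum_{a\text{ accepted}}\chi_a\,(G_a-F).
\end{equation}

\subsection*{Algorithm}

The constants $A$ and $A'$ depend only on $k$ and are fixed in the proof.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Input the data and $0<\varepsilon\le1$. Put $q=\lceil\log_2n\rceil$, $t_j=2^{j+1}\sqrt{\log(e/\varepsilon)}$ and $M_j=A'2^j/\varepsilon$.
\item Let $F_{q+1}$ minimize $\sum_{\sigma_i>0}\{Y_i-f(X_i)\}^2/\sigma_i^2$ over $f\in\cK$.
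\item For $j=q,q-1,\dots,0$, obtain $F_j$ from $F_{j+1}$ by \eqref{update}, with $t=t_j$ and $M=M_j$.
\item Output $\hat m=F_0$.
\end{enumerate}

\section*{Finite-Sample Properties}

We collect the conditions of the model.

\begin{assumption}[Design]
The design is fixed, and no nonzero polynomial of degree below $k$ vanishes on it.
\end{assumption}

\begin{assumption}[Errors]
The $\xi_i$ in \eqref{model} are independent standard normal variables, and the $\sigma_i\ge0$ are known.
\end{assumption}

\begin{assumption}[Smoothness]
The regression function satisfies $\|m\|\le L$, where $L$ and the integer $k\ge2$ are known.
\end{assumption}

For $d=1$, Assumption 1 asks only for $k$ distinct points. Without it, the minimax risk is infinite at some locations. The waypoints may be arbitrarily many and arbitrarily close together.

Each round of Algorithm 1 can add curvature, and the number of rounds grows with $n$. The first theorem shows that neither the total added curvature nor the loss of accuracy grows with $n$.

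\begin{theorem}[Routes]\label{routes}
Let $d=1$ and $0<\varepsilon\le1$. Under Assumptions 1--3, the output of Algorithm 1 is feasible with margin $1+\varepsilon$ and satisfies \eqref{price} with $\Pi=C\log(e/\varepsilon)$.
\end{theorem}

Thus a design limit can be enforced exactly whenever the true route is known to stay below it by some relative amount. The cost in mean squared error is only logarithmic in that amount. For $k=2$, the same curve gives both position and slope with this accuracy.

The proof uses the fact that a polynomial in one variable has few zeros, so that each cell carries boundedly many unknowns. In higher dimensions, a region in which one derivative is poorly determined can contain arbitrarily many accurately measured features. A different construction shows that a fixed margin still suffices.

\begin{theorem}[Every dimension]\label{general}
For every $d\ge1$ and $k\ge2$ there is a finite $\kappa_1=\kappa_1(d,k)$ with the following property. Under Assumptions 1--3, some estimator is feasible with margin $\kappa_1$ and satisfies \eqref{price} with $\Pi=C$. With $L=1$, it also satisfies
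\begin{equation}\label{tail}
\Prob\{J_x(\hat m-m)\notin C\,S_t(x)\}\le Ce^{-t^2/2}\qquad\text{for all }x\in\R^d,\ t\ge1.
\end{equation}
\end{theorem}

One might expect a better construction to bring $\kappa_1$ down to $1+\varepsilon$. The last theorem rules this out, and identifies the cost of a margin that is too small.

\begin{theorem}[Surfaces]\label{surfaces}
Under Assumptions 1--3, $\Pi_n(1)\le C\log(en)$ in every dimension. Now let $d\ge2$. Put $\kappa_0=3-2/d$ if $k=2$, and $\kappa_0=2$ if $k\ge3$. Then for $1\le\kappa<\kappa_0$ and $n\ge C$,
\[
c\,(\kappa_0-\kappa)^2\log n\ \le\ \Pi_n(\kappa)\ \le\ C\log n.
\]
The lower bound already holds for function values, on a design whose noisy observations have equal variances.
\end{theorem}

For a curvature limit, the three theorems give
\[
\kappa^*(1,2)=1,\qquad 3-\frac2d\le\kappa^*(d,2)<\infty\quad(d\ge2).
\]
The difficult design in the plane is simple. Waypoints lie on a line, and noisy measurements lie on a nearby parallel line. A large isolated rise is possible only if the surface slopes one way across the lines, and a large isolated dip only if it slopes the other way. The data do not reveal the slope, but a fit with a small margin has to commit to one.

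\subsection*{Example: an evenly spaced survey}

Take $d=1$ and $k=2$, with noisy observations of variance $\sigma^2$ at $1/N,2/N,\dots,1$ and any waypoints in $[0,1]$. Let $h=\{\sigma^2/(NL^2)\}^{1/5}$, and suppose that $4/N\le h\le1$. For $x\in[0,1]$, let $d_1\le d_2$ be the distances to the two nearest distinct waypoints, taken to be infinite if absent. Then Algorithm 1 satisfies
\[
\E\{\hat m(x)-m(x)\}^2\le C\log(e/\varepsilon)\,L^2\min(d_1,h)^2\min(d_2,h)^2 .
\]
To see this, let $f$ vanish at the waypoints, with $\|f\|\le L$ and $|f|_*\le1$. On a subinterval of length $h$, it is within $Lh^2$ of a linear function, and its root mean square over the noisy design is at most $C\sigma/\sqrt{Nh}=CLh^2$. So $|f|\le CLh^2$ and $|f'|\le CLh$ on $[0,1]$. The zeros at the waypoints also give $|f(x)|\le CLhd_1$ and $|f(x)|\le Ld_1d_2/2$. These bounds control the values in $S_1(x)$, and the proof of Theorem \ref{routes} places the error in $ZS_1(x)$ with $\E Z^2\le C\log(e/\varepsilon)$.

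\section*{Conclusion}

In the model \eqref{model}, exact waypoints, a hard smoothness limit and pointwise minimax accuracy up to a constant are compatible on every admissible design, provided that the limit has a margin. For routes, a margin of $1+\varepsilon$ costs at most a factor of order $\log(e/\varepsilon)$. For surfaces, a fixed margin suffices, while a small one costs a factor of order $\log n$ on the worst design. In that case the conflict between the three criteria belongs to the problem, and no method removes it.

\section*{Discussion: Limitations and possible extensions}

We have not determined whether the price stays bounded for routes at $\varepsilon=0$. There we prove only the bound $C\log(en)$. We have also not determined $\kappa^*(d,k)$ for $d\ge2$. The margin in Theorem \ref{general} inherits the large constants of the extension theorems, so that result is one of existence. No constants have been optimized, and we report no numerical experiments.

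The accuracy statements assume that the waypoints lie on the regression function. For externally imposed waypoints, the fits remain feasible whenever $\cK\ne\emptyset$, but the risk bounds do not cover a baseline that misses the waypoints. Finally, the smoothness class is taken as known. Pointwise adaptation to unknown smoothness has a logarithmic cost of its own (Lepski 1990), and its interaction with the margin is left open.

\section*{Appendix: Proofs}

All choices of fitted functions are understood to be measurable selections.

\subsection*{Preliminaries}

For $P\in\cP$ and $r>0$, let
\[
|P|_{x,r}^2=\sum_{|\alpha|<k}r^{2(|\alpha|-k)}\{\partial^\alpha P(x)\}^2,
\]
and let $B_{x,r}$ be the unit ball of this norm. We have $|P|_{x,s}\le(r/s)|P|_{x,r}$ for $s\ge r$. The norms at $(x,r)$ and $(y,s)$ are equivalent up to constants when $r\asymp s$ and $|x-y|\le Cr$. Taylor's theorem gives
\begin{equation}\label{taylor}
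|J_xf-J_yf|_{x,|x-y|}\le C\|f\|.
\end{equation}
A \emph{cutoff at $(x,r)$} is a function $\psi_0((\cdot-x)/r)$, where $\psi_0$ is a fixed smooth function with values in $[0,1]$, equal to one near the origin and supported in the ball of radius $1/2$. For such a cutoff $\psi$, the Leibniz rule gives
\begin{equation}\label{cut}
\|\psi f\|\le C\big(\|f\|+|J_xf|_{x,r}\big).
\end{equation}

A compact convex symmetric set $\Sigma\subset\cP$ is \emph{Whitney convex at $x$} with constant $A_0$ if $J_x(PQ)\in A_0\Sigma$ whenever $r>0$, $P\in\Sigma\cap B_{x,r}$, and $Q\in\cP$ satisfies $|\partial^\alpha Q(x)|\le r^{-|\alpha|}$ for all $\alpha$.

\begin{lemma}\label{basic}
Let $t\ge1$.
\begin{enumerate}
\item[(a)] $S_t(x)\subset S_t(y)+CB_{x,|x-y|}$ for $x\ne y$.
\item[(b)] $S_t(x)$ is Whitney convex at $x$ with constant $C$, and $S_t(x)\ne\{0\}$.
\item[(c)] Let $x\notin E$ and let $y$ be a nearest design point. Then $B_{x,|x-y|}\subset CS_t(x)$. If $J_yg\in ZS_t(y)$, then $J_xg\in C(Z+\|g\|)S_t(x)$.
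\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{taylor}. For (b), write $P=J_xf$ with $f\in\cN_t$, and let $\psi$ be a cutoff at $(x,r)$. The derivatives of $\psi Q$ of order $i$ are bounded by $Cr^{-i}$. So $\psi Qf\in C\cN_t$, as in \eqref{cut}, and its Taylor polynomial at $x$ is $J_x(PQ)$. For the second assertion, multiply a nonzero affine function vanishing at $x$ by a cutoff that avoids $E\setminus\{x\}$. A small multiple of the product lies in $\cN_t$.

For (c), a cutoff $\psi$ at $(x,|x-y|)$ vanishes on $E$. By \eqref{cut}, $\psi P\in C\cN_t$ for $P\in B_{x,|x-y|}$. The last assertion follows from this, (a) and \eqref{taylor}.
\end{proof}

We also use the following Gaussian bound. Suppose that $V:\R^n\to\cP$ is linear, $\Sigma$ is convex and symmetric, and $Vz\in b|z|\Sigma$ for all $z$. Since $V\xi$ depends only on the projection of $\xi$ onto a subspace of dimension at most $\dim\cP$,
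\begin{equation}\label{gauss}
\Prob(V\xi\notin 2bs\,\Sigma)\le Ce^{-s^2},\qquad s>0.
\end{equation}

\subsection*{Proof of Theorem \ref{routes}}

Fix $t\ge1$ and write $\rho=\rho_t$. For $f\in\cN_t$, Taylor's theorem and the binomial formula give
\[
|f^{(j)}(y)|\le\frac{\{\rho(x)+|x-y|\}^{k-j}}{(k-j)!}.
\]
So $\rho$ is $1$-Lipschitz. By Lemma \ref{basic}, it is positive and at least $c\operatorname{dist}(\cdot,E)$. It is nondecreasing in $t$.

To obtain \eqref{coord}, let $u'(x)$ be a large constant times $\int\rho(y)^{-2}\psi_0((x-y)/\rho(y))\,dy$. On the support of the integrand, $\rho(y)$ lies between $2\rho(x)/3$ and $2\rho(x)$, which gives both bounds. The map $u$ is onto because $\rho$ grows at most linearly. By \eqref{coord}, each cell lies within distance $c_0\rho(x)$ of any of its points $x$.

The first lemma says that, as far as the data can tell, every smooth function is a polynomial on each cell.

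\begin{lemma}\label{cell}
For every cell $I$ and every $g$ with $\|g\|\le2$, there is $Q\in\cP$ with $|(g-Q)1_I|_*\le Ct$.
\end{lemma}

\begin{proof}
Take $x\in I$. Put $r=\rho(x)$ and $I^*=[x-c_0r,x+c_0r]\supset I$. There are $f\in\cN_t$ and $j<k$ with $|f^{(j)}(x)|\ge r^{k-j}/k!$. On $I^*$ we have $|f^{(j+1)}|\le(2r)^{k-j-1}$, so $|f^{(j)}|\ge\lambda:=r^{k-j}/(2\,k!)$ there. We claim that for some $z_1,\dots,z_j\in I^*$,
\begin{equation}\label{sublevel}
|f(y)|\ge\frac{\lambda}{(j+1)!}\prod_{i\le j}|y-z_i|,\qquad y\in I^*.
\end{equation}

This is clear for $j=0$. Otherwise fix $\delta>0$ and take weighted Fekete points, that is, points of $I^*$ maximizing $\prod_{i<l}|z_i-z_l|\big/\prod_i(|f(z_i)|+\delta)$. They are distinct. For any other $y\in I^*$, the divided difference of $f$ at $z_1,\dots,z_j,y$ has absolute value at least $\lambda/j!$. Hence
\[
\frac\lambda{j!}\le\frac{|f(y)|}{\prod_l|y-z_l|}+\sum_i\frac{|f(z_i)|}{|y-z_i|\prod_{l\ne i}|z_i-z_l|}.
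\]
Replacing $z_i$ by $y$ cannot increase the maximized ratio. So each of the $j+1$ terms is at most $(|f(y)|+\delta)/\prod_l|y-z_l|$. Letting $\delta\to0$ along a subsequence on which the points converge proves \eqref{sublevel}.

Let $Q$ be the Hermite interpolant of $g$ at $z_1,\dots,z_j$ and at $x$ repeated $k-j$ times. On $I^*$,
\[
|g(y)-Q(y)|\le\frac2{k!}|y-x|^{k-j}\prod_{i\le j}|y-z_i|\le C|f(y)|.
\]
Since $|f|_*\le t$, the lemma follows.
\end{proof}

Let $\Omega_a$ be the event that $m$ itself satisfies \eqref{test}. Each $T_l(m)^2$ is chi-squared with at most $k$ degrees of freedom. Summing over $l$ gives
\begin{equation}\label{omega}
\Prob(\Omega_a^c)\le CMe^{-t^2/4}.
\end{equation}

\begin{lemma}\label{local}
There is $A_1=A_1(k)$ with the following property. On $\Omega_a$ a local fit exists, and every local fit satisfies $J_x(G_a-m)\in A_1S_t(x)$ for all $x\in W_a$.
\end{lemma}

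\begin{proof}
On $\Omega_a$, the function $m$ is a local fit. Let $g=G_a-m$ and $x\in W_a$. Then $\|g\|\le2$, and $g$ vanishes at the waypoints. By Lemma \ref{cell} and \eqref{test},
\[
|g1_{I_l}|_*\le T_l(G_a)+T_l(m)+Ct\le Ct\,(1+|l-u(x)|).
\]
For $K\ge1$, let $w=1/\cosh(\{u-u(x)\}/K)$. Summing over cells gives $|wg|_*\le C_Kt$, where $C_K$ depends only on $k$ and $K$. By \eqref{coord}, $|w^{(i)}|\le CK^{-1}w\rho^{-i}$ for $1\le i\le k$. Put
\[
H=\sup_y\ \max_{j<k}\ w(y)\,|g^{(j)}(y)|\,\rho(y)^{j-k}.
\]
This is finite, because $|g^{(j)}(y)|=O(|y|^{k-j})$ and $\rho(y)\ge c|y|$ for large $|y|$. By the Leibniz rule, there is $C_1=C_1(k)$ with
\[
|(wg)^{(j)}-wg^{(j)}|\le C_1HK^{-1}\rho^{k-j},\qquad 0\le j\le k.
\]
The case $j=k$ shows that $wg\in(2+C_K+C_1H/K)\,\cN_t$. The definition of $\rho$ and the cases $j<k$ then give
\[
H\le2+C_K+2C_1H/K.
\]
Taking $K=4C_1$ yields $H\le C$, and in particular $|J_xg|_{x,\rho(x)}\le C$.

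Let $\psi$ be a cutoff at $(x,\rho(x))$. By \eqref{cut}, $\|\psi g\|\le C$. Since $w\ge c$ on the support of $\psi$, we also have $|\psi g|_*\le Ct$. Thus $\psi g\in C\cN_t$, and its Taylor polynomial at $x$ is $J_xg$.
\end{proof}

\emph{Choice of $A$.} By \eqref{coord},
\begin{equation}\label{gentle}
|\chi_a^{(i)}|\le CM^{-1}\rho^{-i},\qquad 1\le i\le k.
\end{equation}
Also $S_t(y)\subset\sqrt k\,B_{y,\rho(y)}$. So Lemma \ref{basic}(b) gives $A_2=A_2(k)$ such that
\begin{equation}\label{mult}
J_yg\in S_t(y)\quad\Longrightarrow\quad J_y(\chi_ag)\in A_2S_t(y).
\end{equation}
Each point lies in at most three windows. Put $A_3=\max(2,3A_1A_2)$ and $A=A_1+2A_3$.

\emph{Feasibility.} Every correction in \eqref{update} vanishes at the waypoints, so each $F_j$ passes through them. Differentiate \eqref{update} $k$ times. The terms with no derivative on the weights form a convex combination of $F_{j+1}^{(k)}$ and the $G_a^{(k)}$. By \eqref{accept} and \eqref{gentle}, the remaining terms total at most $CA/M_j$. Therefore
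\[
\|F_j\|\le\max(1,\|F_{j+1}\|)+CA/M_j.
\]
Since $\sum_jM_j^{-1}\le2\varepsilon/A'$, a large $A'\ge1$ gives $\|F_0\|\le1+\varepsilon$. This holds for all responses with $\cK\ne\emptyset$.

\emph{Accuracy.} Fix $x$. Put $D_0=\{x\}$, and let $D_{j+1}$ be the union of the windows of round $j$ that meet $D_j$. Each $D_j$ is an interval containing $x$. Let $\ell_j(D)=\int_Ddy/\rho_{t_j}(y)$. By \eqref{coord}, this length is comparable to length in the coordinate $u_{t_j}$. Since $\ell_{j+1}\le\ell_j$,
\[
\ell_{j+1}(D_{j+1})\le\ell_j(D_j)+CM_j .
\]
The $M_j$ grow geometrically, so $\ell_j(D_j)\le CM_j$. Hence at most $C$ windows of round $j$ meet $D_j$. Let $\Omega^j$ be the intersection of their events $\Omega_a$. By \eqref{omega},
\begin{equation}\label{pj}
1-\Prob(\Omega^j)\le C2^j\varepsilon^{-1}(\varepsilon/e)^{4^j}\le C2^je^{-4^j}.
\end{equation}
Let $j^*$ be the least $j\in\{0,\dots,q+1\}$ such that $\Omega^i$ holds for all $i$ with $j\le i\le q$. By \eqref{pj}, $\E t_{j^*}^2\le Ct_0^2$.

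Suppose that $|\xi|\le t_{q+1}$. We show by downward induction that
\begin{equation}\label{induct}
J_y(F_j-m)\in A_3S_{t_j}(y)\qquad\text{for }y\in D_j,\quad j^*\le j\le q+1 .
\end{equation}
Least squares over $\cK$ is a projection onto a closed convex set of fitted vectors, so $|F_{q+1}-m|_*\le|\xi|$. This proves the case $j=q+1$. Assume \eqref{induct} for $j+1$, where $j\ge j^*$. A window of round $j$ that meets $D_j$ lies in $D_{j+1}$. By Lemma \ref{local} and the inclusion $S_{t_{j+1}}\subset2S_{t_j}$, it is accepted. So $F_j-m=\sum_a\chi_a(G_a-m)$ near each point of $D_j$. Lemma \ref{local} and \eqref{mult} now give \eqref{induct} for $j$.

The later rounds cannot do much harm. For all responses, \eqref{accept} and \eqref{mult} give $J_x(F_i-F_{i+1})\in Ct_iS_1(x)$, and hence $J_x(F_0-F_j)\in Ct_jS_1(x)$. Use this with $j=j^*$ when $|\xi|\le t_{q+1}$, and with $j=q+1$ otherwise. We obtain $J_x(F_0-m)\in ZS_1(x)$ with
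\[
Z=Ct_{j^*}+C|\xi|\,1\{|\xi|>t_{q+1}\}.
\]
Since $\E|\xi|^4\le3n^2\le t_{q+1}^2$, we have $\E Z^2\le Ct_0^2\le C\log(e/\varepsilon)$. Now apply \eqref{reduce}. \qed

\subsection*{Proof of Theorem \ref{general}}

We use the generalized sharp Whitney theorem of Fefferman (2005) and the linear extension theorem for jets of Fefferman (2009), in the following form.

\begin{cited}
Let $E\subset\R^d$ be finite. For $x\in E$, let $\Sigma_x$ be Whitney convex at $x$ with constant $A_0$. Say that $F$ fits $P=(P_x)\in\cP^E$ on $E'\subset E$ with constant $\lambda$ if
\[
\|F\|\le\lambda,\qquad J_xF\in P_x+\lambda\Sigma_x\quad(x\in E').
\]
There are $k^\#=k^\#(d,k)$ and $C^\#=C^\#(d,k,A_0)$ with the following properties.
\begin{enumerate}
\item[(i)] If $P$ can be fitted with constant $\lambda$ on every subset of at most $k^\#$ points, then it can be fitted on $E$ with constant $C^\#\lambda$.
\item[(ii)] There is a linear map $T$ on $\cP^E$ such that $TP$ fits $P$ on $E$ with constant $C^\#\lambda$ whenever some function does so with constant $\lambda$.
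\end{enumerate}
\end{cited}

The published statements use a norm that also bounds the lower derivatives. By dilation they hold, uniformly in $R$, for
\[
\|F\|_R=\|F\|+\sum_{|\alpha|<k}R^{|\alpha|-k}\sup|\partial^\alpha F|.
\]
To pass to the form above, take $\lambda=1$ and fix $x_0\in E$. Suppose that $\|F\|\le1$ and that $J_{x_0}F$ lies in a given bounded set. For large $R$, multiplying $F$ by a cutoff at $(x_0,R)$ leaves it unchanged near $E$ and gives a function with $\|\cdot\|_R\le C$. This proves (i), which involves finitely many functions. For (ii), take $TP=P_{x_0}+T_R((P_x-P_{x_0})_x)$, where $T_R$ is the published operator, and use the bounded set $\Sigma_{x_0}$.

We first construct a linear pilot estimator for each threshold.

\begin{lemma}\label{pilot}
For each $t\ge1$ there is a linear map $U^t$ from response vectors to functions with the following property. If the responses are $f(X_i)+\sigma_iz_i$, and $\lambda>0$ satisfies $\|f\|\le\lambda$ and $|z|\le\lambda t$, then
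\[
\|U^t\|\le C\lambda,\qquad J_x(U^t-f)\in C\lambda\,S_t(x)\quad(x\in E).
\]
\end{lemma}

\begin{proof}
The first step is the usual Hahn--Banach argument of optimal recovery. Give the pairs $(f,z)$ the seminorm $N=\max(\|f\|,|z|/t)$. Fix $x\in E$ and a linear functional $\ell$ on $\cP$, and let $\omega=\max_{S_t(x)}\ell$. On pairs whose responses are all zero, $|\ell(J_xf)|\le\omega N$. Extend this restricted functional to a functional $\phi$ on all pairs with $|\phi|\le\omega N$. Then $\ell(J_xf)-\phi(f,z)$ is a linear function of the responses, and it estimates $\ell(J_xf)$ to within $\omega N$.

Apply this to the coordinates in a basis formed from the axes of a John ellipsoid of $S_t(x)$, completed to a basis of $\cP$. The added coordinates have $\omega=0$. We obtain $P_x\in J_xf+C\lambda S_t(x)$, linear in the responses. Now set $U^t=TP$, using (ii) with $\Sigma_x=S_t(x)$.
\end{proof}

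In the model, write $U^t=\bar U^t+e^t(\xi)$, where $\bar U^t$ is the pilot for noise-free responses and $e^t$ is linear. For $x\in E$, Lemma \ref{pilot} gives
\begin{equation}\label{noise}
\begin{gathered}
\|\bar U^t\|\le C,\qquad J_x(\bar U^t-m)\in CS_t(x),\\
\|e^t(z)\|\le C|z|/t,\qquad J_xe^t(z)\in C(|z|/t)\,S_t(x).
\end{gathered}
\end{equation}

The pilot itself need not be feasible. We test its Taylor polynomials in pairs, and charge each failed test to one of the two points. The charging rule must prevent any point from collecting risk at unboundedly many scales.

For $x\in E$, choose a possibly degenerate ellipsoid $\mathcal E_x$, centred at zero, with $\mathcal E_x\subset S_t(x)\subset C\mathcal E_x$. Let $a_i(x,r)\ge0$ be its ordered semi-axes in the norm $|\cdot|_{x,r}$, and define
\[
\eta(x,r)=\max_i\ \min\{a_i(x,r),1/a_i(x,r)\}\in(0,1].
\]
The min--max principle gives $a_i(x,2r)\le a_i(x,r)/2$. Therefore
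\begin{equation}\label{scales}
\sum_{r\in2^{\mathbb Z}}\eta(x,r)\le4\dim\cP .
\end{equation}
For distinct $x,y\in E$, let $r=r(x,y)$ be the power of two with $r/2<|x-y|\le r$. Say that $x$ \emph{answers for} $y$ if $\eta(y,r)\le\eta(x,r)$. Call $x$ \emph{$t$-good} if
\begin{equation}\label{good}
J_xU^t-J_yU^t\in A_4\,\{S_t(x)+B_{x,r(x,y)}\}
\end{equation}
for every $y$ for which it answers. Here $A_4$ is a large constant depending only on $d$ and $k$. This property can be checked from the data.

\begin{lemma}\label{blame}
For each $x\in E$, with probability at least $1-Ce^{-t^2/2}$, the point $x$ is $t$-good and $J_x(U^t-m)\in CS_t(x)$.
\end{lemma}

\begin{proof}
Write $e=e^t(\xi)$. By \eqref{gauss} and \eqref{noise}, we may assume that $J_xe\in CS_t(x)$, at a cost of $Ce^{-t^2}$ in probability. This gives the second assertion.

Fix $r\in2^{\mathbb Z}$. Put $\eta=\eta(x,r)$ and $\Gamma=S_t(x)+B_{x,r}$. Let $E_r$ be the set of points $y$ with $r(x,y)=r$ for which $x$ answers. For $y\in E_r$, Lemma \ref{basic}(a) shows that $\Gamma$ and $\mathcal E_y+B_{y,r}$ are contained in constant multiples of each other. By \eqref{taylor} and \eqref{noise}, it suffices to show that $J_ye\in C\Gamma$ for all $y\in E_r$.

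First fix one $y\in E_r$. Let $\pi$ be the orthogonal projection, in $|\cdot|_{y,r}$, onto the axes of $\mathcal E_y$ of length at least one. These axes have length at least $1/\eta$, and the others have length at most $\eta$. Decompose
\[
J_ye=\pi J_xe+\pi(J_ye-J_xe)+(1-\pi)J_ye .
\]
The projection maps each of $\mathcal E_y$ and $B_{y,r}$ into itself, so the first term lies in $C\Gamma$. Regard the other two terms as linear functions of the noise vector $z$. By \eqref{taylor} and \eqref{noise}, the second lies in $C\eta(|z|/t)\mathcal E_y$ and the third in $C\eta(|z|/t)B_{y,r}$. By \eqref{gauss} with $s=t/\eta$, their sum lies in $C\Gamma$ except with probability $Ce^{-t^2/\eta^2}$.

Apply this to each point $y$ of a maximal $\eta r$-separated subset of $E_r$. There are at most $C\eta^{-d}$ such points. For $y',y''\in\R^d$ within distance $\eta r$ of one of them, \eqref{taylor} and \eqref{noise} give
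\[
|J_{y'}e^t(z)-J_{y''}e^t(z)|_{x,r}\le C\,\frac{|y'-y''|}{r}\,\frac{|z|}{t}.
\]
Dudley's entropy bound and Gaussian concentration, applied to each coordinate, therefore yield
\[
\Prob\Big\{\sup_{|y'-y|\le\eta r}|J_{y'}e-J_ye|_{x,r}>C\frac\eta t(1+s)\Big\}\le Ce^{-s^2}.
\]
Take $s=t/\eta$ again. Then $J_ye\in C\Gamma$ for every $y\in E_r$, except with probability
\[
C\eta^{-d}e^{-t^2/\eta^2}\le C\eta\,e^{-t^2/2}.
\]
Summing over $r$ and using \eqref{scales} completes the proof.
\end{proof}

\emph{A threshold for each point.} From now on, thresholds range over $1,2,4,\dots$. Let $\tau(x)$ be the least $t$ such that, for every $s\ge t$,
\[
x\text{ is $s$-good}\qquad\text{and}\qquad J_x(U^t-U^s)\in A_4S_s(x).
\]
If $\cK\ne\emptyset$, the responses can be written as $f(X_i)+\sigma_iz_i$ with $f\in\cK$. For large $A_4$, Lemma \ref{pilot} shows that every $t\ge|z|$ qualifies, so $\tau(x)$ is finite. It also shows that every pilot passes through the waypoints, because the members of $S_t(x)$ vanish at $x$ when $x$ is a waypoint. In the model, summing Lemma \ref{blame} over $s\ge t$ gives
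\begin{equation}\label{tau}
\Prob\{\tau(x)\le t\text{ and }J_x(U^t-m)\in CS_t(x)\}\ge1-Ce^{-t^2/2}.
\end{equation}

\emph{Gluing.} Put $P_x=J_xU^{\tau(x)}$ and $\Sigma_x=S_{\tau(x)}(x)$. Let $x\ne y$ satisfy $\tau(x)\le\tau(y)=s$. Both points are $s$-good, and at threshold $s$ one of them answers for the other. Write
\[
P_x-P_y=J_x(U^{\tau(x)}-U^s)+(J_xU^s-J_yU^s).
\]
Then \eqref{good}, the inclusion $\Sigma_x\subset S_s(x)$ and Lemma \ref{basic}(a) give
\begin{equation}\label{directed}
P_x+\lambda\Sigma_x\subset P_y+C\lambda\,(\Sigma_y+B_{y,|x-y|})\qquad\text{for all }\lambda\ge1.
\end{equation}

Take distinct points $x_1,\dots,x_p$ of $E$, with $p\le k^\#$, ordered so that $\tau$ is nondecreasing. The polynomial $P_{x_1}$ fits $P$ on $\{x_1\}$ with constant one. Suppose that $F$ fits $P$ on $\{x_1,\dots,x_{j-1}\}$ with constant $\lambda\ge1$. Let $r$ be the distance from $x_j$ to the nearest earlier point. Applying \eqref{taylor} and \eqref{directed} to that pair gives $Q\in C\lambda B_{x_j,r}$ with
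\[
J_{x_j}F-Q\in P_{x_j}+C\lambda\Sigma_{x_j}.
\]
Let $\psi$ be a cutoff at $(x_j,r)$. By \eqref{cut}, $F-\psi Q$ fits $P$ on $\{x_1,\dots,x_j\}$ with constant $C\lambda$. There are at most $k^\#$ steps, so the final constant depends only on $d$ and $k$.

By (i) and Lemma \ref{basic}(b), some $\hat m$ fits $P$ on all of $E$ with a constant $\kappa_1(d,k)$. It passes through the waypoints and satisfies $\|\hat m\|\le\kappa_1$ whenever $\cK\ne\emptyset$.

If $\tau(x)\le t$, then $J_x(\hat m-U^t)\in CS_t(x)$. So \eqref{tau} proves \eqref{tail} for $x\in E$ and $t$ a power of two. Rounding $t$ up and applying Lemma \ref{basic}(c) extends it to all $t\ge1$ and all $x$. Finally, $S_t(x)\subset tS_1(x)$, so \eqref{tail} and \eqref{reduce} give \eqref{price} with $\Pi=C$. \qed

\subsection*{Proof of Theorem \ref{surfaces}}

\emph{Upper bound.} For $f\in\cK$, let $Z(f)$ be the infimum of the $\lambda>0$ with $J_x(f-U^1)\in\lambda S_1(x)$ for all $x\in E$. It is finite by Lemma \ref{pilot}. Choose $\hat m\in\cK$ with $Z(\hat m)\le\inf_\cK Z+1$. By \eqref{gauss}, \eqref{noise} and a union bound, $\E Z(m)^2\le C\log(en)$. On $E$ we have $J_x(\hat m-m)\in\{2Z(m)+1\}S_1(x)$. Lemma \ref{basic}(c) and \eqref{reduce} now give $\Pi_n(1)\le C\log(en)$. The price is nonincreasing in $\kappa$.

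\emph{The design for the lower bound.} Write $x=(x_1,x')\in\R\times\R^{d-1}$, and put $\Delta=\kappa_0-\kappa$. By the interpolation remainder formula, a function $\phi$ on $\R$ that vanishes at $1,\dots,k$ satisfies $|\phi(0)|\le\|\phi\|$. There is a compactly supported $\varphi$ with these zeros and with $\varphi(0)=\|\varphi\|=1$. To construct it, take $\prod_{i\le k}(1-x_1/i)$ on $[0,k]$, continue it on each side by its Taylor polynomial of degree $k-1$, and apply a cutoff of sufficiently large radius.

Choose points $c_1<c_2<\cdots$ so far apart that the functions $\varphi(\cdot-c_j)$ have disjoint supports. We use a bounded number of consecutive groups of $N$ indices, specified below. For each index $j$, place waypoints at $(c_j+i,0)$, $i=1,\dots,k$. Place one observation of variance $\sigma^2=8/\log N$ at
\[
X_j=(c_j,\delta v_j),
\]
where $v_j\in\R^{d-1}$ and $\delta>0$ is small. For $|s_j|\le1$ and $a\in\R^{d-1}$, the function
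\begin{equation}\label{hyp}
m(x)=\sum_js_j\varphi(x_1-c_j)+\langle a,x'\rangle/\delta
\end{equation}
has $\|m\|\le1$, vanishes at the waypoints, and satisfies $m(X_j)=s_j+\langle a,v_j\rangle$.

Let $\hat m$ be feasible with margin $\kappa$, with all waypoint values zero. Then $|\hat m(c_j,0)|\le\kappa$. Put $\hat P=J_0\hat m$. The gradient of $\hat m-\hat P$ is at most $C\kappa|x|^{k-1}$. So we can fix $\delta$, independently of $\hat m$, such that
\begin{equation}\label{commit}
\big|\hat m(X_j)-\{\hat P(X_j)-\hat P(c_j,0)\}\big|\le\kappa+\Delta/2\qquad\text{for all }j.
\end{equation}

\emph{The case $k=2$.} Use $d$ groups. Choose vectors $w_1,\dots,w_d$ that span $\R^{d-1}$ and sum to zero, and put $v_j=w_g$ in group $g$. This design satisfies Assumption 1. In group $g$, the term in braces in \eqref{commit} is a linear function of $w_g$, the same function for every group. It is therefore nonpositive in some group. So at least one of the $d$ events
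\[
\mathcal A_g=\{\hat m(X_j)\le\kappa+\Delta/2\text{ for all $j$ in group }g\}
\]
always occurs.

Let $\beta=1-2/d$, and let $j$ be in group $g$. Choose $a$ with $\langle a,w_g\rangle=\beta+1$ and $\langle a,w_{g'}\rangle=\beta-1$ for $g'\ne g$. This is possible because these $d$ numbers sum to zero. Take $s_i=-1$ for the indices $i\ne j$ in group $g$, and $s_i=1$ otherwise. The resulting function $m_j$ in \eqref{hyp} equals $\beta$ at every noisy design point except $X_j$, where it equals $\beta+2=\kappa_0$. On $\mathcal A_g$, the error at $X_j$ is at least $\Delta/2$.

\emph{The case $k\ge3$.} Use $k-1$ groups, let every $v_j$ be the same unit vector $v$, and put $\beta=0$. The term in braces in \eqref{commit} is a polynomial in $c_j$ of degree at most $k-2$. It is therefore nonpositive throughout some group or nonnegative throughout some group. So at least one of the $2(k-1)$ events
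\[
\mathcal A_{g,\pm}=\{\pm\hat m(X_j)\le\kappa+\Delta/2\text{ for all $j$ in group }g\}
\]
always occurs. For $j$ in group $g$, take $a=\pm v$, $s_j=\pm1$, and $s_i=\mp1$ for $i\ne j$. The resulting $m_j$ vanishes at every $X_i$ except $X_j$, where it equals $\pm2$. On $\mathcal A_{g,\pm}$, the error at $X_j$ is at least $\Delta/2$.

To meet Assumption 1 in this case, add $\dim\cP$ observations of variance $\sigma^2$ at points that determine $\cP$. Place them very near a point of the axis outside the supports of the bumps. Their means under every $m_j$ are then as close to zero as we wish.

\emph{Conclusion in both cases.} We finish with the standard second-moment bound for a signal at an unknown location. Let $\Prob_0$ be the law with mean $\beta$ at every $X_j$ and mean zero at the added points. Let $G$ be the number of events above. One of them, say $\mathcal A$, has $\Prob_0(\mathcal A)\ge1/G$. Let $\bar\Prob$ be the average of the laws of the $N$ functions $m_j$ attached to $\mathcal A$. Apart from the added observations, whose effect on total variation can be made arbitrarily small,
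\[
\chi^2(\bar\Prob,\Prob_0)=\frac{e^{4/\sigma^2}-1}{N}\le N^{-1/2}.
\]
Thus $\bar\Prob(\mathcal A)\ge1/(2G)$ for $N\ge C$. For some $j$, it follows that
\[
\E_{m_j}\{\hat m(X_j)-m_j(X_j)\}^2\ge\frac{\Delta^2}{8G}.
\]
The response at $X_j$ is itself an estimator of $m(X_j)$, so $R_0(X_j)\le\sigma^2=8/\log N$. The price is therefore at least $\Delta^2\log N/(64G)$. The design has at most $CN$ observations, so we may take $N\ge cn$. \qed

\section*{References}

\begin{description}
\item Carruth, J., Frei-Pearson, A., Israel, A., and Klartag, B. (2020). ``A coordinate-free proof of the finiteness principle for Whitney's extension problem.'' \emph{Rev.\ Mat.\ Iberoam.}, 36.
\item Chen, H., Braun, W. J., and Shi, X. (2025). ``Iterated data sharpening.'' \emph{J.\ Comput.\ Graph.\ Statist.}
\item Choi, E., Hall, P., and Rousson, V. (2000). ``Data sharpening methods for bias reduction in nonparametric regression.'' \emph{Ann.\ Statist.}, 28.
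\item Davies, P. L., and Kovac, A. (2001). ``Local extremes, runs, strings and multiresolution.'' \emph{Ann.\ Statist.}, 29.
\item Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). ``Sub-Gaussian mean estimators.'' \emph{Ann.\ Statist.}, 44.
\item Donoho, D. L. (1994). ``Statistical estimation and optimal recovery.'' \emph{Ann.\ Statist.}, 22.
\item Du, S., Chen, Y., Yang, W., Li, Q., and Shi, X. (2026). ``Adaptive kernel regression for constrained route alignment: Theory and iterative data sharpening.'' arXiv:2601.01344.
\item Fefferman, C. (2005). ``A generalized sharp Whitney theorem for jets.'' \emph{Rev.\ Mat.\ Iberoam.}, 21(2), 577--688.
\item Fefferman, C. (2009). ``Extension of $C^{m,\omega}$-smooth functions by linear operators.'' \emph{Rev.\ Mat.\ Iberoam.}, 25(1), 1--48.
\item Fefferman, C. (2010). ``The $C^m$ norm of a function with prescribed jets I.'' \emph{Rev.\ Mat.\ Iberoam.}, 26.
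\item Hall, P., and Huang, L.-S. (2001). ``Nonparametric kernel regression subject to monotonicity constraints.'' \emph{Ann.\ Statist.}, 29.
\item Ibragimov, I. A., and Khasminskii, R. Z. (1984). ``On nonparametric estimation of the value of a linear functional in Gaussian white noise.'' \emph{Theory Probab.\ Appl.}, 29.
\item Kano, H., Fujioka, H., and Martin, C. F. (2011). ``Optimal smoothing and interpolating splines with constraints.'' \emph{Appl.\ Math.\ Comput.}, 218.
\item Lepski, O. V. (1990). ``On a problem of adaptive estimation in Gaussian white noise.'' \emph{Theory Probab.\ Appl.}, 35.
\item Nemirovskii, A. S. (1985). ``Nonparametric estimation of smooth regression functions.'' \emph{Soviet J.\ Comput.\ Systems Sci.}, 23.
\item Schmidt-Hieber, J., and Zamolodtchikov, P. (2024). ``Local convergence rates of the nonparametric least squares estimator with applications to transfer learning.'' \emph{Bernoulli}, 30; arXiv:2204.05003.
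\item ``Sup-norm convergence rates of nonparametric least squares estimators via local perturbations'' (2026). arXiv:2612.09358.
\item ``Risk and bias of least squares in convex and Lipschitz regression'' (2026). arXiv:2612.35456.
\end{description}

\end{document}
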